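# Quality Competition Among Internet Service Providers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Internet service providers (ISPs) attract traffic by paying for better paths. Scherrer, Tabaeiaghdaei and Perrig model this investment as a game. Their central theorem concerns identical ISPs on disjoint, equally long paths: when isolated one-path markets with equal demand are opened to each other, equilibrium quality does not fall. Their proof compares two closed-form solutions, using computer algebra and six cases.

We prove the theorem by comparing the marginal profits of two ISPs, without solving for either equilibrium. The argument covers all pure Nash equilibria. It also shows that, once investment is positive, each further market that joins raises quality strictly. In addition, we give short proofs of the closed-form equilibria and of the companion result for two heterogeneous paths, which assumes attribute-independent traffic-unit cost and sufficiently large demand.

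## 1. Introduction

An Internet path usually crosses several ISPs. Each pays for its own improvements, but the traffic that these improvements attract benefits the whole path. When an alternative path appears, an ISP can reach new customers and can also lose old ones. Does it then invest more or less?

Scherrer, Tabaeiaghdaei and Perrig [8] answer this question in a game-theoretic model. Their paper has thirteen theorems. We regard Theorem 5 as the main one, since it states their principal conclusion at every demand level: competition never lowers quality in homogeneous markets. Their Theorem 12 is its heterogeneous companion. These two results rest on the equilibrium formulas in their Theorems 2 and 10, and we prove all four from the definition of the game.

The original proof of Theorem 5 squares an inequality between radicals and rewrites it as a quadratic inequality in the number of paths. It then bounds one coefficient with a symbolic algebra system, distinguishes six cases, and discards a spurious root [8, Appendix E]. We know of no other earlier proof.

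Our contributions are as follows:

- **Homogeneous markets (§3.2):** One chain of inequalities (Lemma 2) replaces that calculation. Applied within one equilibrium, it shows that all paths have equal quality. Applied across two markets, it gives the main theorem (Theorem 2).
- **Heterogeneous markets (§3.3):** For two disjoint paths with attribute-independent traffic-unit cost, we add the two equilibrium conditions. The sum removes the four nested levels of cases in [8, Appendix J], and it shows directly that competition does not lower aggregate quality at large demand.

## 2. Model and First Insights

The model is that of [8], with the disjoint paths that all four theorems assume.

**Network and attributes.** A market consists of $Q\ge1$ disjoint paths and a demand limit $d>0$. A path $r$ is a finite nonempty set of ISPs. ISP $n$ chooses a value $a_{nk}\ge0$ for each attribute $k$ in a finite nonempty set $K$.

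**Valuations and demand.** Define
$$v_r=\alpha_{r0}+\sum_{n\in r}\sum_{k\in K}\alpha_{nk}a_{nk},\qquad S=1+\sum_r v_r,$$
where $\alpha_{nk}>0$ and $\alpha_{r0}\ge0$. Path $r$ has valuation $v_r$ and attracts demand $dv_r/S$. The aggregate valuation is $V=\sum_r v_r$.

**Profit.** An ISP $n$ on path $r$ earns
$$\pi_n=d\,\frac{v_r}{S}\Big(m_n-\sum_k\phi_{nk}a_{nk}\Big)-\sum_k\gamma_{nk}a_{nk}-\gamma_{n0}.\tag{1}$$
All cost coefficients are nonnegative. The base margin $m_n\ge0$ is written $\rho_n-\phi_{n0}$ in [8].

**Nash equilibrium.** An equilibrium is a choice of attributes at which no ISP can gain by changing its own attributes. As in [8], strategies are pure.

**Homogeneous markets.** Every path has $I$ ISPs and base valuation $\alpha_0$. The coefficients $\alpha_{nk}=\alpha$, $\phi_{nk}=\phi$, $\gamma_{nk}=\gamma$ and $m_n=m$ are common to all ISPs and attributes. Profits therefore depend only on the attribute sums $a_n=\sum_k a_{nk}$. We assume $\phi+\gamma>0$.

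**Heterogeneous markets.** The coefficients are arbitrary, except that $\phi_{nk}=0$ and $\gamma_{nk}>0$.

Both positivity assumptions are implicit in [8], whose formulas divide by $d\phi+\gamma$ and by $\gamma_{nk}$.

**Pooled demand.** If several origin-destination pairs can use the same paths, each pair gives path $r$ the share $v_r/S$. The network is then a single market whose demand limit is the sum of their limits.

## 3. Theoretical Analysis

### 3.1. Optimal Attributes

We use the first-order conditions without solving them for a best response. In a heterogeneous market, let
$$\psi_r^2=\max_{n\in r,\ k\in K}\frac{\alpha_{nk}m_n}{\gamma_{nk}},\qquad \psi_r\ge 0,$$
and let $K_r^+$ be the set of pairs $(n,k)$ that attain the maximum.

**Lemma 1. Equilibrium Conditions.**

*(a) In a homogeneous market, attributes form an equilibrium if and only if, for every path $r$ and every $n\in r$,*
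$$\alpha\Big(1-\frac{v_r}{S}\Big)(m-\phi a_n)\le\phi v_r+\gamma\frac Sd,\quad\text{with equality if }a_n>0.\tag{2}$$

*(b) In a heterogeneous market, attributes form an equilibrium if and only if, on every path $r$, all attributes outside $K_r^+$ vanish and*
$$d\psi_r^2(S-v_r)\le S^2,\quad\text{with equality if }v_r>\alpha_{r0}.\tag{3}$$

Appendix A gives the proof.

### 3.2. Homogeneous Markets

In (2), the rest of the market affects an ISP through two numbers only: the share $v_r/S$ and the ratio $S/d$. Lowering either one favors investment.

**Lemma 2. Comparison of Paths.** *Take two homogeneous markets that differ at most in $Q$ and $d$. Choose an equilibrium and a path in each, with associated quantities $(v,S,d)$ and $(\tilde v,\tilde S,\tilde d)$. If*
$$v>\alpha_0,\qquad \frac vS>\frac{\tilde v}{\tilde S},\qquad \frac Sd\ge\frac{\tilde S}{\tilde d},$$
*then $v<\tilde v$. In particular, all paths have the same valuation in any equilibrium of a homogeneous market.*

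Appendix B gives the proof.

#### 3.2.1. Equilibria

Put $\kappa=d/(d\phi+\gamma)$. Substituting $v=\alpha_0+I\alpha a$ and $S=1+Qv$ defines the polynomial
$$P(a)=S^2-\kappa(S-v)\big(\alpha m+\phi(S-\alpha a)\big)=T_1a^2+T_2a+T_3.\tag{4}$$
Its coefficients are the $T_1,T_2,T_3$ of [8, Eqs. (16)–(18)].

**Theorem 1. Homogeneous Equilibrium** (cf. [8, Theorem 2]). *In a homogeneous market, it is an equilibrium for every ISP to choose the attribute sum*
$$a^+=\max\left(0,\ \frac{\sqrt{T_2^2-4T_1T_3}-T_2}{2T_1}\right).$$
*In every equilibrium, every path has valuation $\alpha_0+I\alpha a^+$. If $\phi>0$, every equilibrium has $a_n=a^+$ for all $n$.*

Appendix C gives the proof. If $\phi=0$, then (2) lets the ISPs on a path divide the total $Ia^+$ arbitrarily. This non-uniqueness is also noted in [8, Appendix C].

#### 3.2.2. Competition Effects

Take $Q$ paths and $Q$ origin-destination pairs, each pair with demand limit $d'>0$. In network $\mathcal N_1$, each pair can use only its own path. In network $\mathcal N_2$, each pair can use every path.

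Write $a^+(Q)$ for the value of $a^+$ in the market with $Q$ paths and demand limit $Qd'$. By pooling of demand, $a^+(\mathcal N_2)=a^+(Q)$. Network $\mathcal N_1$ consists of independent one-path markets, so $a^+(\mathcal N_1)=a^+(1)$.

**Theorem 2. Main Theorem: Homogeneous Competition** (cf. [8, Theorem 5]). *For all homogeneous parameters and all $Q\ge1$,*
$$a^+(\mathcal N_2)\ge a^+(\mathcal N_1).$$
*More generally, $Q<\tilde Q$ implies $a^+(Q)\le a^+(\tilde Q)$, with strict inequality if $a^+(Q)>0$.*

Appendix D gives the proof. The comparison needs only the necessity of (2) and Lemma 2. Theorem 1 supplies existence and identifies the compared quantities with those of [8].

### 3.3. Heterogeneous Markets

#### 3.3.1. Two-Path Equilibria

For a path $r$, let $\bar r$ be the other path, and put $\Sigma=\psi_r^2+\psi_{\bar r}^2$. If $\Sigma=0$, then (3) makes zero investment the only equilibrium. Otherwise, define
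$$f_r(y)=\psi_r\sqrt{d(1+y)}-(1+y),$$
$$\hat v_r=\frac{\psi_r^3\psi_{\bar r}}{\Sigma^2}\left(\sqrt{d\Sigma+\tfrac14d^2\psi_r^2\psi_{\bar r}^2}+\tfrac d2\psi_r\psi_{\bar r}\right)-\frac{\psi_{\bar r}^2}{\Sigma}.\tag{5}$$

**Theorem 3. Heterogeneous Equilibrium** (cf. [8, Theorem 10]). *In a two-path heterogeneous market with $\Sigma>0$, attributes form an equilibrium if and only if, on each path $r$, all attributes outside $K_r^+$ vanish and*
$$v_r=\max\Big(\alpha_{r0},\ f_r\big(\max(\alpha_{\bar r0},\hat v_{\bar r})\big)\Big).\tag{6}$$

Appendix E gives the proof.

#### 3.3.2. Competition Effects

In network $\mathcal N_3$, two heterogeneous paths serve separate pairs with demand limits $d_r$ and $d_{\bar r}$. In network $\mathcal N_4$, they compete for $d=d_r+d_{\bar r}$. Let $V^+$ denote the aggregate valuation in equilibrium.

**Theorem 4. Heterogeneous Competition** (cf. [8, Theorem 12]). *Fix two heterogeneous paths. For all sufficiently large $d$ and every split $d=d_r+d_{\bar r}$, we have $V^+(\mathcal N_4)\ge V^+(\mathcal N_3)$. If $\psi_r,\psi_{\bar r}>0$, then for every $d$ and every split,*
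$$V^+(\mathcal N_4)-V^+(\mathcal N_3)>\frac{\psi_r^2\psi_{\bar r}^2}{\Sigma}\,d-(\psi_r+\psi_{\bar r})\sqrt d-(1+\alpha_{r0}+\alpha_{\bar r0}).\tag{7}$$

Appendix F gives the proof, which does not use formula (6).

## 4. Related Work

**ISP competition.** The model, the equilibrium formulas, the monopoly-versus-competition comparisons and the pooling of demand are due to Scherrer et al. [8]. Their Appendix L also contains the idea behind Theorem 4, namely that linear growth in $d$ overtakes square-root growth. Our contribution is the shorter arguments, together with monotonicity between any two path counts.

**Contests.** For $\phi_{nk}=0$, game (1) is a lottery contest [10] between groups, with head starts and a chance that nobody wins. Lemma 1(b) adapts Baik's observation that only the group members with the highest valuation exert effort [1, 2]. The existence and uniqueness step in Appendix E is the share-function argument of Szidarovszky and Okuguchi [9] and Cornes and Hartley [3]. Contests with head starts are studied by Fu and Wu [5] and Franke et al. [4]. Adding two first-order conditions is a familiar way to find an interior contest equilibrium. We use the same sum to handle the boundary equilibria in (6).

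**Comparative statics.** Ordering equilibria by monotonicity, without computing them, is a standard method; see Milgrom and Roberts [6]. The closest contest result that we know is Nti's [7]: in a class of symmetric contests, individual expenditure falls with the number of competitors and rises with the prize. In Theorem 2 both quantities grow together, so these two effects must be weighed against each other. The ratio $S/d$ in (2) does this. None of our proofs invokes a result from these works.

## 5. Conclusion

At a fixed common path quality, pooling homogeneous markets lowers both a path's share and the ratio $S/d$. Both changes favor investment, and this proves the main theorem of [8]. For two heterogeneous paths with attribute-independent traffic-unit cost, the sum of the equilibrium conditions leads to both the closed form and the large-demand comparison. We have not revisited the results of [8] on stability, bargaining, profits or quality decline, nor its simulations.

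## References

[1] K. H. Baik. Effort levels in contests: The public-good prize case. *Economics Letters* 41 (1993), 363–367.

[2] K. H. Baik. Contests with group-specific public-good prizes. *Social Choice and Welfare* 30 (2008), 103–117.

[3] R. Cornes and R. Hartley. Asymmetric contests with general technologies. *Economic Theory* 26 (2005), 923–946.

[4] J. Franke, W. Leininger and C. Wasser. Optimal favoritism in all-pay auctions and lottery contests. CESifo Working Paper 6274, 2016.

[5] Q. Fu and Z. Wu. On the optimal design of biased contests. *Theoretical Economics* 15 (2020), 1435–1470.

[6] P. Milgrom and J. Roberts. Comparing equilibria. *American Economic Review* 84 (1994), 441–459.

[7] K. O. Nti. Comparative statics of contests and rent-seeking games. *International Economic Review* 38 (1997), 43–59.

[8] S. Scherrer, S. Tabaeiaghdaei and A. Perrig. Quality competition among Internet service providers. arXiv:2305.06811, 2023.

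[9] F. Szidarovszky and K. Okuguchi. On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. *Games and Economic Behavior* 18 (1997), 135–140.

[10] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, Texas A&M University Press, 1980, 97–112.

## Appendix A. Proof of Lemma 1

Since paths are disjoint, $S-v_r\ge1$ does not depend on the attributes of an ISP $n\in r$.

### A.1. Homogeneous markets

Differentiating (1) gives
$$\frac Sd\,\frac{\partial\pi_n}{\partial a_n}=\alpha\Big(1-\frac{v_r}S\Big)(m-\phi a_n)-\phi v_r-\gamma\frac Sd.$$
Thus (2) is the first-order condition for a maximum on $[0,\infty)$, and it is necessary.

For sufficiency, rearrange the derivative as
$$S^2\frac{\partial\pi_n}{\partial a_n}=d(S-v_r)\big(\alpha m+\phi(S-\alpha a_n)\big)-(d\phi+\gamma)S^2.\tag{8}$$
Neither $S-v_r$ nor $S-\alpha a_n$ depends on $a_n$, so the right side strictly decreases in $a_n$. Profit therefore rises up to any point satisfying (2) and falls after it.

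### A.2. Heterogeneous markets

With $S-v_r$ fixed, $v_r/S$ is concave in $v_r$, and $v_r$ is affine in the attributes. Hence $\pi_n$ is jointly concave in the attributes of $n$, and the first-order conditions are necessary and sufficient. They read
$$d\,\frac{\alpha_{nk}m_n}{\gamma_{nk}}\,(S-v_r)\le S^2,\quad\text{with equality if }a_{nk}>0.$$
On path $r$, all these inequalities hold exactly when the one with the largest ratio holds. In that event, equality is possible only in $K_r^+$. Finally, some attribute on $r$ is positive exactly when $v_r>\alpha_{r0}$. This gives (b). ∎

## Appendix B. Proof of Lemma 2

Suppose that $v\ge\tilde v$. Let $a$ be the largest attribute sum on the first path and $\tilde a$ the smallest on the second. Both paths have $I$ ISPs and base valuation $\alpha_0$, so $a\ge\tilde a$. Also $a>0$, because $v>\alpha_0$.

Thus (2) holds with equality at $a$. Its right side is positive, so $m-\phi a>0$. Consequently,
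$$\alpha\Big(1-\frac{\tilde v}{\tilde S}\Big)(m-\phi\tilde a)\;>\;\alpha\Big(1-\frac vS\Big)(m-\phi a)\;=\;\phi v+\gamma\frac Sd\;\ge\;\phi\tilde v+\gamma\frac{\tilde S}{\tilde d}.$$
This violates (2) at $\tilde a$. Hence $v<\tilde v$.

If two paths in the same equilibrium had valuations $v>\tilde v$, they would satisfy all three hypotheses, giving $v<\tilde v$. So all path valuations in an equilibrium are equal. ∎

## Appendix C. Proof of Theorem 1

### C.1. Existence

If all ISPs choose $a$, then (4) and (8) show that each marginal profit has the sign of $-P(a)$. Since $\kappa\phi\le1$,
$$T_1=I\alpha^2\big(Q^2I-\kappa\phi(Q-1)(QI-1)\big)>0.$$
At the negative value of $a$ for which $S=0$, we have $v=-1/Q$ and
$$P(a)=-\kappa\alpha(m-\phi a)/Q\le0.$$
So $P$ has real roots. If its larger root is nonnegative, then $P(a^+)=0$. Otherwise $a^+=0$ and $P(0)>0$. Either way (2) holds when all ISPs choose $a^+$.

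### C.2. Uniqueness

By Lemma 2, an equilibrium has a common path valuation $v$, and so $S=1+Qv$. Both $v/S$ and $S/d$ strictly increase in $v$. Two equilibria with $v>\tilde v$ would therefore contradict Lemma 2.

Now let $\phi>0$, and suppose that $a_n>a_{n'}$ on one path. Then (2) is an equality for $n$. For $n'$, its left side is larger and its right side is the same, which is impossible. So all attribute sums on the path equal $a^+$. ∎

## Appendix D. Proof of Theorem 2

Take any equilibria of the markets with $Q<\tilde Q$ paths and demand limits $Qd'$ and $\tilde Qd'$. By Lemma 2, they have common path valuations $v$ and $\tilde v$. If $v=\alpha_0$, then $v\le\tilde v$.

Let $v>\alpha_0$, and suppose that $v\ge\tilde v$. Then
$$\frac vS=\frac{v}{1+Qv}>\frac{\tilde v}{1+\tilde Q\tilde v}=\frac{\tilde v}{\tilde S},
\qquad
\frac Sd=\frac{v+1/Q}{d'}>\frac{\tilde v+1/\tilde Q}{d'}=\frac{\tilde S}{\tilde d}.$$
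This contradicts Lemma 2, so $v<\tilde v$.

Since $v=\alpha_0+I\alpha a^+(Q)$ and $\tilde v=\alpha_0+I\alpha a^+(\tilde Q)$, the general claim follows. The case $Q=1$ compares $\mathcal N_1$ with $\mathcal N_2$. ∎

## Appendix E. Proof of Theorem 3

Any valuations $v_r\ge\alpha_{r0}$ can be realized with attributes in $K_r^+$. By Lemma 1(b), it suffices to show that (3) has exactly one solution among such valuations, and that this solution satisfies (6). Taking square roots, condition (3) for path $r$ says that $v_r=\max(\alpha_{r0},f_r(v_{\bar r}))$.

If $\psi_{\bar r}=0$, this forces $v_{\bar r}=\alpha_{\bar r0}$ and $v_r=\max(\alpha_{r0},f_r(\alpha_{\bar r0}))$. Formula (6) agrees, because $f_{\bar r}<0$ on $[0,\infty)$ and $\hat v_{\bar r}=-1$. From now on, let $c_r=d\psi_r^2$ be positive for both paths.

### E.1. Existence and uniqueness

Condition (3) also says that $v_r=\max(\alpha_{r0},S-S^2/c_r)$. Its solutions thus correspond one-to-one to the numbers $S>0$ with
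$$\frac1S+\sum_r\max\Big(\frac{\alpha_{r0}}S,\ 1-\frac S{c_r}\Big)=1.$$
The left side is continuous and strictly decreases from $\infty$ to $0$, so there is exactly one solution.

### E.2. Sum of the conditions

Define $h$ by $1/h=1/c_r+1/c_{\bar r}$, so that $h=d\psi_r^2\psi_{\bar r}^2/\Sigma$. Let $\hat S=h/2+\sqrt{h+h^2/4}$, the positive root of $S^2=h(S+1)$. Then (5) becomes
$$\hat v_r=\frac{\psi_r^2\hat S-\psi_{\bar r}^2}{\Sigma}=\frac{h(\hat S+1)}{c_{\bar r}}-1=\frac{\hat S^2}{c_{\bar r}}-1.$$
Measure the slack in (3) by $\sigma_r=S^2/c_r-(1+v_{\bar r})$. The sum
$$\sigma_r+\sigma_{\bar r}=S^2/h-(S+1)\tag{9}$$
has the sign of $S-\hat S$.

### E.3. Closed form

Put $w=\max(\alpha_{\bar r0},\hat v_{\bar r})$. We claim that a pair with $v_r>\alpha_{r0}$ and $v_{\bar r}\ge\alpha_{\bar r0}$ solves (3) if and only if it equals $(f_r(w),w)$.

For such a pair, the condition on $r$ is $\sigma_r=0$, that is, $v_r=f_r(v_{\bar r})$. Given this, (9) shows that $\sigma_{\bar r}$ has the sign of $S-\hat S$. So does
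$$v_{\bar r}-\hat v_{\bar r}=(S^2-\hat S^2)/c_r.$$
The condition on $\bar r$ therefore says that $v_{\bar r}\ge\hat v_{\bar r}$, with equality if $v_{\bar r}>\alpha_{\bar r0}$. This means exactly that $v_{\bar r}=w$, which proves the claim.

Now take the unique solution. If $v_r>\alpha_{r0}$, the claim gives $v_r=f_r(w)$. If $v_r=\alpha_{r0}$, then $f_r(w)\le\alpha_{r0}$, since otherwise $(f_r(w),w)$ would be a second solution. In both cases (6) holds. ∎

## Appendix F. Proof of Theorem 4

In $\mathcal N_3$, condition (3) with $S=1+v_r$ gives
$$v_r=\max(\alpha_{r0},\psi_r\sqrt{d_r}-1)\le\alpha_{r0}+\psi_r\sqrt d.$$

Suppose that $\psi_r,\psi_{\bar r}>0$. In $\mathcal N_4$ both slacks in (9) are nonnegative, so $S^2\ge h(S+1)$ and hence $S>h$. Thus $V^+(\mathcal N_4)>h-1$. Subtracting the two bounds for $\mathcal N_3$ gives (7). Its right side is independent of the split and tends to infinity with $d$.

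Suppose instead that $\psi_{\bar r}=0$. Then $v_{\bar r}=\alpha_{\bar r0}$ in both networks. If $\psi_r=0$ as well, the networks have equal valuation. Otherwise, put $t=\sqrt{1+\alpha_{\bar r0}}\ge1$ and $u=\psi_r\sqrt d$. Path $r$ has valuation $\max(\alpha_{r0},ut-t^2)$ in $\mathcal N_4$, and at most $\max(\alpha_{r0},u-1)$ in $\mathcal N_3$. Finally,
$$(ut-t^2)-(u-1)=(t-1)(u-t-1)\ge0$$
once $u\ge t+1$, which holds for all sufficiently large $d$. ∎
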